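# THE COUNTING BOUND FOR DECIPHERING THRESHOLD FUNCTIONS OF TWO AND THREE ARGUMENTS

Claude

*Autonomous unpublished manuscript*

The worst-case number of questions needed to decipher a threshold function of $k$-valued logic from its values is studied. For three arguments and all large $k$, at least $9.09\log_2 k$ questions are needed, although there are at most $k^9$ such functions. For two arguments, $4\log_2 k+O(1)$ questions are necessary and sufficient.

## Introduction

One player hides a half-plane on a $k\times k$ board. The other points at cells and is told whether they lie in it. Each answer is one bit, so the logarithm of the number of possible outcomes is a lower bound for the length of the game. We ask whether the second player can achieve this bound, and whether the same is possible on a cubical board.

We keep the notation of [1]. Let $B(n,k)=\{0,\dots,k-1\}^n$ with $k\ge2$, and let $F(n,k)$ be the set of *threshold functions* $f\colon B(n,k)\to\{0,1\}$, that is, those whose zeros are the solutions of an inequality
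$$a\cdot x\le a_0. \tag{1}$$
An algorithm *deciphers* $f$ if it finds such an inequality by asking for values of $f$ at points of $B(n,k)$. Denote by $\tau(n,k)$ the least worst-case number of questions of an algorithm deciphering every $f\in F(n,k)$. The *counting bound* is $\tau(n,k)\ge\log|F(n,k)|$. Here and below, $\log$ has base 2, and the constants in $O$, $\ll$, $\asymp$ are absolute, except that they may depend on $n$.

In [1], Zolotykh and Shevchenko proved that $\tau(n,k)=O(\log^n k)$. For $n\ge2$ the upper bound was later lowered to $O(\log^{n-1}k)$ (see [2]). In [3], the lower bound $\Omega(\log^{n-2}k)$ is obtained by exhibiting a function with that many points which every algorithm must ask. By [4], this argument cannot give a larger order. Thus the counting bound, which has order $\log k$, is far from the truth for $n\ge4$.

Two cases remain. For $n=2$, we have $|F(2,k)|\sim6k^4/\pi^2$ [5] and $\tau(2,k)=\Theta(\log k)$ [6]. The best bounds known to us are $4\log k-O(1)$ and $6\log k+O(1)$ [2, 7]. For $n=3$, Schläfli's bound gives $|F(3,k)|\le 2\sum_{i\le3}\binom{k^3-1}{i}\le k^9$, and we know of no earlier lower bound with leading constant above 9.

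We prove that
$$\tau(3,k)\ge 9.09\log k\quad\text{for all large }k,\qquad\qquad \tau(2,k)=4\log k+O(1).$$
Consequently, for fixed $n$, the estimate of [1] can be improved asymptotically to the counting bound exactly when $n\le2$. We do not claim that $9.09$ is best possible.

The lower bound rests on the observation that the two known lower-bound arguments can be *added*: an algorithm pays once for identifying a plane and again for the points it must ask there (Lemma 1). We then construct many planes for which two adjacent lattice sections of the cube have unusually many extreme points.

The necessity of asking such points is the idea of [3]. The description of planar integer hulls by continued fractions is classical, and averaging the number of their vertices goes back to Veselov (see [8]); here an exponential moment is needed. The use of Kloosterman sums to count unimodular matrices is also standard.

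## 1. Preliminary Results

Let $a\in\mathbb Z^3$ be primitive and $a_0\in\mathbb Z$. The *layers* of the pair $(a,a_0)$ are the sets of points of $B(3,k)$ with $a\cdot x=a_0$ and with $a\cdot x=a_0+1$. Let $\sigma(a,a_0)$ be the total number of vertices of their two convex hulls, and put
$$Z(k)=\sum_{\sigma(a,a_0)\ge5}2^{\sigma(a,a_0)} .$$
The sum is finite, since one layer of each such pair spans a plane.

**Lemma 1.** *For any algorithm deciphering $F(3,k)$ and any integer $t\ge1$, the pairs whose function (1) is deciphered in at most $t$ questions contribute at most $64t^42^t$ to $Z(k)$.*

PROOF. Let $x^*$ be a vertex of the first layer. Choose an affine function $\psi$ that is positive at $x^*$ and negative on the rest of this layer. For small $\varepsilon>0$, the inequality $a\cdot x+\varepsilon\psi(x)\le a_0$ defines a function that differs from (1) only at $x^*$. Hence $x^*$ must be asked. The same holds for the second layer.

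Fix $s$ with $5\le s\le t$, and consider a pair with $\sigma=s$ that is deciphered in at most $t$ questions. Five of its vertices occur among the first $t-s+5$ questions. Three of the five belong to one layer and, being vertices, are not collinear.

There are at most $2^{t-s+4}$ possible lists of the first $t-s+5$ questions. Each list contains at most $t^3$ triples, and a noncollinear triple lies in a layer of at most four pairs. So the pairs with $\sigma=s$ contribute at most $4t^32^{t-s+4}\cdot2^s$. Summing over $s$ proves Lemma 1.

A *word* is a sequence $w=(c_1,\dots,c_m)$ of positive integers. Put
$$G(w)=\begin{pmatrix}c_1&1\\1&0\end{pmatrix}\cdots\begin{pmatrix}c_m&1\\1&0\end{pmatrix},$$
and let $(q(w),p(w))^T$ be its first column. Thus $q(w)/p(w)$ is the continued fraction $[c_1;c_2,\dots,c_m]$ in lowest terms. Consider the recurrences
$$q_j=c_jq_{j-1}+q_{j-2},\qquad N_j=(2c_j-1)N_{j-1}+2N_{j-2},$$
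with $q_{-1}=N_{-1}=0$ and $q_0=N_0=1$. Then $q(w)=q_m$, and we define $N(w)=N_m$.

Equivalently, $N(w)$ is a sum over all choices of disjoint pairs of adjacent letters, with a factor 2 for each pair and a factor $2c-1$ for each remaining letter $c$. Therefore $N$ is invariant under reversal, increases with each letter, and satisfies $N(ww')\ge N(w)N(w')$.

**Lemma 2.** *Let $D=q(w)\ge2$ and $P=p(w)$, and fix a sign. Let $v(h)+1$ be the number of vertices of the convex hull of*
$$\{(x,y)\in\mathbb Z^2\mid x,y\ge0,\ \ y\pm Px\equiv h \pmod D\}.$$
*Then all vertices lie in $[0,D-1]^2$, and $\sum_{h=0}^{D-1}2^{v(h)}=N(w)$.*

PROOF. The value of $N$ is unchanged when a final $(c,1)$ or an initial $(1,c)$ is replaced by $(c+1)$. The first replacement preserves $D$ and $P$, and the second turns $P$ into $D-P$. Using these replacements or their inverses, we may assume that the sign is plus and $m$ is odd.

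Put $r_0=D$, $r_1=P$ and $r_{i-1}=c_ir_i+r_{i+1}$, so that $r_m=1$ and $r_{m+1}=0$. Call a term of the sequence $Ps\bmod D$ $(s=1,\dots,D-1)$ a *record* if it is smaller than all earlier terms. By the description of one-sided best approximations as intermediate fractions, the records are $r_1$ and the numbers
$$r_i+jr_{i-1}\qquad(i=3,5,\dots,m;\ \ 0\le j<c_{i-1}).$$

Start at $(0,h)$ and move repeatedly to the leftmost point of the set with a smaller ordinate. At ordinate $y>0$ the step is $(s,-\eta)$, where $\eta=Ps\bmod D$ is the largest record not exceeding $y$. Smaller records have larger $s$, so the resulting chain is convex. Every point of the set dominates a point of the chain coordinatewise. Hence the chain forms the bounded part of the boundary of the hull, and it lies in $[0,D-1]^2$. Moreover, $v(0)=0$ and
$$v(h)=1+v(h\bmod\eta)\qquad(h>0),$$
where $\eta$ is the largest record not exceeding $h$.

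Put $X_i=\sum_{0\le h<r_i}2^{v(h)}$, and let $i$ be odd. On $[r_i,r_{i-1})$ we have $\eta=r_i$, so
$$X_{i-1}=(2c_i-1)X_i+2X_{i+1}. \tag{2}$$
If $i\ge3$, the interval $[r_{i-1},r_{i-1}+r_i)$ contributes $2X_i$. The rest of $[r_{i-1},r_{i-2})$ consists of $c_{i-1}-1$ intervals of length $r_{i-1}$. Each begins at a record and contributes $2X_{i-1}$. This gives (2) with $i-1$ in place of $i$.

Thus (2) holds for $1\le i\le m$. Since $X_{m+1}=0$ and $X_m=1$, reversal invariance gives $X_0=N(w)$. Lemma 2 is proved.

**Lemma 3.** *For every large $m$ there are an integer $L\le e^{0.7928m}$ and a set $W$ of at least $e^{1.386m}$ words of length $m$ such that $L\le q(w)<2L$ and $N(w)\ge e^{1.103m}$ for all $w\in W$.*

PROOF. Choose the letters independently, giving the value $c$ probability $2^{-c}$. We show that three events have probability tending to 1.

First, by the law of large numbers, the probability $2^{-\sum c_j}$ of the chosen word is at most $e^{-1.3862m}$, because $2\ln2=1.38629\ldots$

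Second, put $\gamma=\mathbb E\frac1{c+1}=2\ln2-1$. The numbers $u_j=\mathbb E\bigl[q_j/\prod_{i\le j}(c_i+1)\bigr]$ satisfy $u_j=(1-\gamma)u_{j-1}+\gamma^2u_{j-2}$. Hence $u_j\ll\rho^j$, where $\rho=0.800190\ldots$ is the positive root of $\rho^2=(1-\gamma)\rho+\gamma^2$. We have
$$\mathbb E\ln(c+1)+\ln\rho<1.01567-0.22290<0.7928 .$$
By Markov's inequality and the law of large numbers, $q_m\le e^{0.7928m}$ with probability tending to 1.

Third, put $Y_j=N_j+0.74N_{j-1}$ and $x=N_{j-1}/N_j\in[0,1]$. Then
$$\frac{Y_{j+1}}{Y_j}=\frac{2c_{j+1}-0.26+2x}{1+0.74x}.$$
Let $\Phi(x)=\sum_{c\ge1}2^{-c}\ln(2c-0.26+2x)$. Direct summation gives $\Phi(0)=1.10551\ldots$, and shifting the index gives
$$\Phi(1)-\ln1.74=2\Phi(0)-2\ln 1.74=1.10326\ldots$$
The function $e^{\Phi}$ is a weighted geometric mean of affine functions, so it is concave. It exceeds $e^{1.1032}(1+0.74x)$ at $x=0$ and $x=1$, and therefore on $[0,1]$. Thus the increments of $\ln Y_j$ have conditional means at least $1.1032$, and their conditional variances are bounded. Since $N_m\ge Y_m/1.74$, Chebyshev's inequality gives $N_m\ge e^{1.103m}$ with probability tending to 1.

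For large $m$, at least $\frac12e^{1.3862m}$ words satisfy all three conditions. Divide them into $O(m)$ classes according to $\lfloor\log q(w)\rfloor$ and take the largest class. Lemma 3 is proved.

We next build hexagons from three words $w_1,w_2,w_3\in W$. Indices are taken modulo 6, and $w_{i+3}=w_i$. Put
$$R=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\qquad \ell_i=R^{i-1}\begin{pmatrix}q(w_i)\\p(w_i)\end{pmatrix}.$$
These vectors are primitive and have length $\asymp L$. Since $R^3=-I$, we have $\ell_{i+3}=-\ell_i$. For $b\in\mathbb Z^6$, let $\nu(b)$ be the number of vertices of the convex hull of
$$H(b)=\{z\in\mathbb Z^2\mid \ell_i\cdot z\le b_i,\ \ i=1,\dots,6\}.$$
Call $b$ and $b'$ *close* if, for some $t^0\in[-1,1]^2$,
$$b_i+b_{i+3}=b_i'+b_{i+3}',\qquad |b'_{i+3}-b_{i+3}-\ell_i\cdot t^0|\le0.1\qquad(i=1,2,3). \tag{3}$$

**Lemma 4.** *There is a set $\mathcal B\subset\mathbb Z^6$, with $b_i\asymp L^2$ and $\nu(b)\ge6$ for all $b\in\mathcal B$, such that*
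$$\sum_{b,b'\in\mathcal B\ \text{close}}2^{\nu(b)+\nu(b')}\gg L^{-10}\bigl(N(w_1)N(w_2)N(w_3)\bigr)^8 .$$

PROOF. Put $J=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, so that $\det(x,Ry)=x^TJy$. Then
$$D_i:=\det(\ell_i,\ell_{i+1})\in[L^2,12L^2],\qquad D_{i+3}=D_i .$$
The linear forms $y_i=D_{i+1}(\ell_i\cdot z)/L^4$ satisfy
$$y_{i-1}+y_{i+1}=y_i,\qquad y_{i+3}=-y_i. \tag{4}$$

*One corner.* Let $v_i+1$ be the number of vertices of the integer hull of the corner $\ell_i\cdot z\le b_i$, $\ell_{i+1}\cdot z\le b_{i+1}$. Let $\omega_i$ be the reversal of $w_i$ followed by $w_{i+1}$, with the first letter of $w_{i+1}$ increased by 1. Then $G(\omega_i)=G(w_i)^TJG(w_{i+1})$.

The unimodular matrix $G(w_i)^TJR^{-i}$ takes $\ell_i$ to $(0,\pm1)^T$ and $\ell_{i+1}$ to $(q(\omega_i),p(\omega_i))^T$, where $q(\omega_i)=D_i$. In terms of its two slack variables, the corner is therefore the set of Lemma 2 for the word $\omega_i$, with $h\equiv b_{i+1}\mp p(\omega_i)b_i$. Hence, for fixed $b_i$, the sum of $2^{v_i}$ over any $12L^2$ consecutive values of $b_{i+1}$ is at least $N(\omega_i)\ge N(w_i)N(w_{i+1})$.

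*Six corners.* Let $C$ be a large constant, and let $I_i$ consist of $12L^2$ consecutive integers starting at $\lceil CL^4/D_{i+1}\rceil$. Note that $I_4=I_1$. Put $\mathcal N=N(w_1)N(w_2)N(w_3)$ and
$$g(b_1,b_4)=\sum_{b_2\in I_2,\ b_3\in I_3}2^{v_1+v_2+v_3}\qquad(b_1,b_4\in I_1).$$
Summing over $b_4$, $b_3$, $b_2$, in this order, gives $\sum g\ge|I_1|\,\mathcal N^2$. By the Cauchy–Schwarz inequality, $\sum g^2\ge\mathcal N^4$.

For each $(b_1,b_4)$ fix $z^0\in\mathbb Z^2$ with $\ell_1\cdot z^0=b_1-b_4$ and $0\le\ell_2\cdot z^0<D_1$. By (4), also $\ell_3\cdot z^0=O(L^2)$. For any two elements $(b_2,b_3)$ and $(b_2^*,b_3^*)$ of $I_2\times I_3$, put
$$b_5=b_2^*-\ell_2\cdot z^0,\qquad b_6=b_3^*-\ell_3\cdot z^0 .$$
Let $\mathcal B$ be the set of all vectors $b$ so obtained. The map $z\mapsto z^0-z$ takes the three corners of $(b_1,b_2^*,b_3^*,b_4)$ to corners 4, 5, 6 of $b$. Consequently,
$$\sum_{b\in\mathcal B}2^{v_1+\dots+v_6}=\sum g^2\ge\mathcal N^4 .$$

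The inequalities defining $H(b)$ have the form $y_i\le C+O(1)$, where $O(1)$ does not depend on $C$. By Lemma 2, a vertex of the integer hull of corner $i$ has $y_i,y_{i+1}=C+O(1)$. By (4), its other four coordinates are at most $O(1)$. For large $C$, it therefore belongs to $H(b)$ and is a vertex of its hull, and different corners give different vertices. Fix such a $C$. Then $\nu(b)\ge6+\sum v_i$ and $\sum_{\mathcal B}2^{\nu(b)}\ge\mathcal N^4$.

*Two hexagons.* Tile $\mathbb R^3$ by translates of the parallelepiped
$$\{(\ell_1\cdot t,\ \ell_2\cdot t,\ \ell_3\cdot t+\xi)\mid t\in[0,1)^2,\ 0\le\xi<0.1\}.$$
It has volume $0.1D_1$ and diameter $O(L)$, so the points $(b_4,b_5,b_6)$ lie in $O(L^4)$ tiles. Classify $b$ by this tile and by the three sums $b_i+b_{i+3}$. There are $O(L^{10})$ classes, and any two members of a class are close. A second application of the Cauchy–Schwarz inequality proves Lemma 4.

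The next lemma will place close hexagons in adjacent lattice planes.

**Lemma 5.** *Let $Q$ be an integer $2\times2$ matrix whose entries are $O(X)$ and have greatest common divisor 1, and let $0<d=\det Q\asymp X^2$. Let $T$ and $S$ be discs in $\mathbb R^2$ of radii $\rho,\rho'<1/2$, with $\rho\rho'X^{1/2}\ge X^{0.0001}$. Then, uniformly as $X\to\infty$, there are at least $(\rho\rho')^2X^{2-o(1)}$ pairs of a column $t\in T$ and a row $s\in S$ for which the matrix*
$$\begin{pmatrix}Q&Qt\\ sQ&sQt+1/d\end{pmatrix} \tag{5}$$
*is integral. Its determinant is 1.*

PROOF. Write $Q=E\,\mathrm{diag}(1,d)E'$ with $E,E'$ unimodular. Let $g$ be the second column of $E'^{-1}$, and let $g'$ be the second row of $E^{-1}$. Then $Qg$ and $g'Q$ are divisible by $d$, and $g'Qg=d$. So (5) is integral whenever $t\equiv jg/d$ and $s\equiv j'g'/d$ modulo $\mathbb Z^2$, with $jj'\equiv-1\pmod d$.

By scaling a fixed smooth bump, take $\mathbb Z^2$-periodic functions $\phi,\psi$ with values in $[0,1]$, supported in $T+\mathbb Z^2$ and $S+\mathbb Z^2$. Their Fourier coefficients satisfy $\hat\phi(0)\asymp\rho^2$ and $|\hat\phi(\xi)|\ll\rho^2(1+\rho|\xi|)^{-3}$, and likewise for $\psi$ with $\rho'$. The number of pairs is at least
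$$\sum_{jj'\equiv-1}\phi(jg/d)\,\psi(j'g'/d)=\sum_{\xi,\xi'\in\mathbb Z^2}\hat\phi(\xi)\hat\psi(\xi')\,K(\xi\cdot g,\,-\xi'\cdot g';\,d),$$
where $K(\alpha,\beta;d)=\sum_{xy\equiv1\ (d)}\exp(2\pi i(\alpha x+\beta y)/d)$. The Weil–Estermann bound [9] states that
$$|K(\alpha,\beta;d)|\le d^{1/2+o(1)}\gcd(\alpha,\beta,d)^{1/2}.$$
Put $Y=\rho\rho'X^{1/2}$. The term $\xi=\xi'=0$ is at least $X^{1-o(1)}Y^2$.

For a divisor $r$ of $d$, the lattice $\Gamma_r=\{\xi\in\mathbb Z^2\mid \xi\cdot g\equiv0\bmod r\}$ has determinant $r$. The lattice $\Gamma_d$ is generated by the rows of $Q$, so its nonzero vectors have length $\gg X$. Since $(d/r)\Gamma_r\subset\Gamma_d$, the nonzero vectors of $\Gamma_r$ have length $\gg\lambda:=\max(1,r/X)$. Hence $O(z^2/r+z/\lambda)$ of them have length at most $z$, and dyadic summation gives
$$\sum_{0\ne\xi\in\Gamma_r}|\hat\phi(\xi)|\ll 1/r+\rho/\lambda .$$
The same holds for $\psi$, $g'$ and $\rho'$.

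It follows that the terms with $(\xi,\xi')\ne0$ and $\gcd(\xi\cdot g,\xi'\cdot g',d)=r$ have total absolute value at most
$$X^{1+o(1)}r^{1/2}(1/r+\rho\rho'/\lambda)\le X^{1+o(1)}(1+Y).$$
There are $X^{o(1)}$ divisors $r$, and $Y\ge X^{0.0001}$, so the zero term dominates. Lemma 5 is proved.

The last lemma concerns the plane.

**Lemma 6.** *Suppose that the answers received determine $f\in F(2,k)$ outside a given convex polygon. Suppose also that the board points of the polygon lie on $O(1)$ consecutive parallel lattice lines, with at most $M\ge1$ on each line. Then $2\log M+O(1)$ further questions determine $f$.*

PROOF. On each line, ask the two extreme board points of the polygon. If the answers agree, $f$ is known between them. Perform binary search on two of the remaining lines, or on all of them if fewer remain. Two searches locate, to within one lattice step, the intersections of any separating line with two of our lines. By linear extrapolation, its intersection with each of the others is then known to within $O(1)$ steps, and we ask these points. Lemma 6 is proved.

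## 2. Main Results

**Theorem 1.** *For all sufficiently large $k$, we have $\tau(3,k)\ge9.09\log k$. The same bound holds for the worst-case expected number of questions of a randomized algorithm that never errs.*

PROOF. Apply Lemma 3 with $m=\lfloor0.18\ln k\rfloor$. Then $L^7\le k^{0.999}$. Put $X=k/L$.

A *pattern* consists of words $w_1,w_2,w_3\in W$ and a close pair $b,b'$ from the corresponding set $\mathcal B$. Put
$$\kappa_i=\frac{k-1}{b_i+b_{i+3}+1}\asymp\frac{k}{L^2}\qquad(i=1,2,3).$$
Fix a small constant $\varepsilon>0$. A *realization* of the pattern consists of an integer $3\times2$ matrix $U$ with rows $U_i$ and vectors $x^0,u\in\mathbb Z^3$ such that $\det(U\,|\,u)=1$ and, for $i=1,2,3$,
$$\Bigl|\frac{U_i}{\kappa_i}-\ell_i^T\Bigr|\le\frac{\varepsilon}{L},\qquad
\Bigl|\frac{x^0_i}{\kappa_i}-b_{i+3}-\frac12\Bigr|\le0.1,\qquad
\Bigl|\frac{u_i}{\kappa_i}-(b'_{i+3}-b_{i+3})\Bigr|\le0.2 . \tag{6}$$
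Let $Q$ be the matrix with rows $U_1,U_2$. The first condition in (6) shows that its entries are $O(X)$ and that $0<\det Q\asymp X^2$. In particular,
$$|Uz|\gg X|z|\qquad(z\in\mathbb R^2). \tag{7}$$

*A realization gives two layers.* Let $a$ be the cross product of the columns of $U$, and let $a_0=a\cdot x^0$. Then $a\cdot u=1$. The integer points of the planes $a\cdot x=a_0$ and $a\cdot x=a_0+1$ are $x^0+U\mathbb Z^2$ and $x^0+u+U\mathbb Z^2$.

If $z\in H(b)$ or $x^0+Uz\in B(3,k)$, then $|z|=O(L)$. For such $z$, the number $(x^0+Uz)_i/\kappa_i$ differs from the half-integer $\ell_i\cdot z+b_{i+3}+\frac12$ by at most $0.1+O(\varepsilon)<\frac12$. The endpoints $0$ and $(k-1)/\kappa_i$ of its permitted range are integers. Hence $x^0+Uz\in B(3,k)$ if and only if $z\in H(b)$.

In the same way, with error $0.3+O(\varepsilon)$, we have $x^0+u+Uz\in B(3,k)$ if and only if $z\in H(b')$. Therefore
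$$\sigma(a,a_0)=\nu(b)+\nu(b')\ge12 .$$

*Each pattern has many realizations.* There are $\gg(k/L^2)^3$ choices of $x^0$. Without violating (6), each entry of $Q$ may range independently over $M\asymp k/L^3$ consecutive integers. The number of these matrices whose entries have a common prime divisor is at most
$$\sum_{p\ll X}(M/p+1)^4\le M^4\sum_pp^{-4}+O(M^3+X)\le M^4/2 .$$

For each remaining $Q$, apply Lemma 5. Let $T$ have centre $t^0$ from (3) and radius $\varepsilon'/L$. Let $S$ have centre $\kappa_3\ell_3^TQ^{-1}$ and radius $\varepsilon'/L^2$. Here the constant $\varepsilon'$ is small compared with $\varepsilon$. The hypothesis of the lemma holds because $(\rho\rho')^2X\asymp k/L^7\ge k^{0.001}$.

Take (5) as $(U\,|\,u)$. The choice of $S$ gives the condition on $U_3$ in (6). Since $u=Ut+(0,0,1/d)^T$, we have $u_i/\kappa_i=\ell_i\cdot t^0+O(\varepsilon)+o(1)$, and (3) gives the condition on $u$. The number of realizations is thus at least
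$$k^{-o(1)}\,(k/L^2)^3\,(k/L^3)^4\,L^{-6}X^2=k^{9-o(1)}L^{-26}.$$

*Each pair $(a,a_0)$ arises $O(L^2)$ times.* If the pair arises at all, (7) shows that distinct integer points in a plane $a\cdot x=\mathrm{const}$ are at distance $\gg X$. The columns of $U$ and the vector $u$ have length $O(X)$, while $|x^0|=O(k)$. So there are $O(1)$ possibilities for $U$ and $u$, and $O(L^2)$ for $x^0$.

The primitive vector $\ell_i$ has length $\asymp L$ and makes an angle $O(\varepsilon/L^2)$ with $U_i$. Distinct primitive vectors of this length make an angle $\gg L^{-2}$. Hence $U_i$ determines $\ell_i$, and with it the word $w_i$ of length $m$. Next, $\kappa_i$ is determined up to a factor $1+O(L^{-2})$, which leaves $O(1)$ values of $b_i+b_{i+3}$. Given these sums, (6) determines $b$ and $b'$.

*Conclusion.* Combining these facts with Lemmas 4 and 3, we obtain
$$Z(k)\ge k^{9-o(1)}L^{-26-2-10}\Bigl(\sum_{w\in W}N(w)^8\Bigr)^3\ge k^{9-o(1)}e^{0.5036m},$$
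because $3\cdot1.386+24\cdot1.103-38\cdot0.7928=0.5036$. Since $0.18\cdot0.5036>0.0906$, it follows that $Z(k)\ge k^{9.0906}$ for large $k$.

Choose a pair with $\sigma\ge5$ at random, with probability $2^\sigma/Z(k)$. By Lemma 1, a deterministic algorithm finishes within $9.0905\log k$ questions with probability $o(1)$, uniformly over all algorithms. Its expected number of questions is therefore at least $9.09\log k$ for large $k$. Averaging over the random choices of an algorithm gives the second assertion. Theorem 1 is proved.

In the plane we imitate the bisection of two real intervals. The losses caused by rounding to lattice points turn out to have a bounded sum.

**Theorem 2.** *We have $\tau(2,k)=4\log k+O(1)$. The upper bound is attained by an algorithm whose running time is polynomial in $\log k$.*

PROOF. The lower bound is the counting bound together with [5].

*Beginning.* Ask the four corners. If the answers agree, $f$ is constant. Otherwise let $\Lambda$ be a line strictly separating the zeros of $f$ from its ones. Binary search on the two sides crossed by $\Lambda$ costs $2\log k+O(1)$ questions. It gives board points $A$ and $B$ on these sides, within distance 1 of the ends of the chord $\Lambda\cap[0,k-1]^2$.

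Let $\mathcal R$ be the bounding rectangle of $A$ and $B$, enlarged by 1 on each side. It contains the chord, so $f$ is determined outside $\mathcal R$ by its values at the corners. Interchanging the coordinates if necessary, assume that the segment $AB$ has width $l$ and height $h\le l$. If $h\le100$, finish by applying Lemma 6 to the rows of $\mathcal R$.

Let $h>100$. Then $\Lambda$ has an equation $y=\theta x+\beta$ with $|\theta|\le2$. The sign of $\theta$ is known, so the answers received show on which side of $\Lambda$ the zeros lie. Each further question therefore reveals the sign of $\Delta(x,y)=y-\theta x-\beta$. On $AB$ we have $|\Delta|\le2$.

*Main steps.* Before step $j$ we have a number $\delta_j\le2$ and integer points $P_j,Q_j$, already asked, with the following properties:

(a) $|\Delta(P_j)|\le2\delta_j$ and $|\Delta(Q_j)|\le2\delta_j$;

(b) the abscissae of $P_j$ and $Q_j$ are within $l/12$ of those of the first and second trisection points of $AB$.

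Such points lie on the board, since their vertical distance from the middle half of $AB$ is at most $6<h/4$. Initially $\delta_0=2$, and $P_0,Q_0$ are integer points nearest to the trisection points.

Define the norm
$$\|(x,y)\|_j=\max\{|x|/l,\ |y-\theta x|/\delta_j\}.$$
The slope of $P_jQ_j$ differs from $\theta$ by at most $24\delta_j/l$. Substituting it for $\theta$ gives a norm $\|\cdot\|_j'$ that is known to the algorithm and is within a factor 25 of $\|\cdot\|_j$.

Fix a small constant $\mu^*>0$. If the second successive minimum of $\mathbb Z^2$ in $\|\cdot\|_j'$ exceeds $\mu^*$, stop. Otherwise find $z_j\in\mathbb Z^2$ nearest to $(0,\delta_j)$ in this norm, and put
$$\varepsilon_j=25\,\|z_j-(0,\delta_j)\|_j',\qquad \delta_{j+1}=(1+\varepsilon_j)\delta_j/2,$$
$$P_{j+1}=P_j-z_j\operatorname{sgn}\Delta(P_j),\qquad Q_{j+1}=Q_j-z_j\operatorname{sgn}\Delta(Q_j).$$
Ask the two new points. Property (a) is preserved, and the abscissae move by at most $\varepsilon_jl$. We show that, as long as (a) and (b) hold,
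$$\sum_j\varepsilon_j\ll\sqrt{\mu^*}. \tag{8}$$
For small $\mu^*$ the sum is then at most $1/20$, so (b) is preserved by induction.

Let $\lambda_j\le\mu_j$ be the successive minima of $\mathbb Z^2$ in $\|\cdot\|_j$. By Minkowski's second theorem,
$$\lambda_j\mu_j\asymp1/(l\delta_j). \tag{9}$$
At every step performed, $\varepsilon_j\ll\mu_j\le25\mu^*$. Hence $1/2\le\delta_{j+1}/\delta_j\le2/3$, and $\mu_j$ does not decrease. By (9), the process stops after $O(\log k)$ steps.

For a power of two $\mu$, consider the run of steps $s\le j\le t$ with $\mu\le\mu_j<2\mu$. By (9), the products $\lambda_j\delta_j$ in this run are within a constant factor of each other. Let $z=(x,y)$ be a shortest nonzero integer vector in $\|\cdot\|_s$. Then
$$|x|/l\le\lambda_s,\qquad \lambda_j\le\|z\|_j\le\lambda_s\delta_s/\delta_j\ll\lambda_j .$$
If $\delta_j/\delta_s$ is below a suitable constant, then $\|z\|_j>\lambda_s$, and so $\|z\|_j=|y-\theta x|/\delta_j$. One of the vectors $\pm\lfloor1/\|z\|_j\rfloor z$ is then within $\max\{\lambda_s/\lambda_j,\|z\|_j\}$ of $(0,\delta_j)$. This gives
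$$\varepsilon_j\ll\delta_j/\delta_s+\lambda_j,$$
which is trivially true for the other $j$ of the run. Since also $\varepsilon_j\ll\mu$ and $\lambda_j\ll\mu\delta_t/\delta_j$, we get
$$\varepsilon_j\ll\sqrt{\mu\,\delta_j/\delta_s}+\mu\,\delta_t/\delta_j .$$
Both terms are dominated by geometric progressions, so the run contributes $O(\sqrt\mu)$. Summing over powers of two $\mu\le25\mu^*$ proves (8).

*End.* Suppose that $r$ steps were performed. By (8), $\delta_r\asymp2^{-r}$. Every line consistent with the answers satisfies (a). Hence the undetermined points lie in $\mathcal R$, within vertical distance $O(\delta_r)$ of the line $P_rQ_r$. This is a known polygon of diameter $O(1)$ in $\|\cdot\|_r'$.

In this norm, the lattice lines parallel to a shortest nonzero integer vector are at least $\mu^*/2$ apart. So $O(1)$ consecutive lines meet the polygon, each in $O(1+1/\lambda_r)$ integer points. If $r\ge1$, then $\lambda_r\le\mu_r\le2\mu_{r-1}\ll1$, and (9) gives $1+1/\lambda_r\ll k2^{-r}$. If $r=0$, each line has at most $k$ board points. By Lemma 6, the total number of questions is at most
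$$2\log k+2r+2\log(k2^{-r})+O(1)=4\log k+O(1).$$

Each step solves planar lattice problems and lengthens the notation of $\delta_j$ by $O(\log k)$ bits. At the end, an inequality (1) is found from the answers by linear programming. Thus the running time is polynomial in $\log k$. Theorem 2 is proved.

Theorems 1 and 2, together with binary search for $n=1$ and the bound $\tau(n,k)=\Omega(\log^{n-2}k)$ of [3] for $n\ge4$, give the following.

**Corollary.** *For fixed $n$, the ratio $\tau(n,k)/\log|F(n,k)|$ tends to 1 as $k\to\infty$ if and only if $n\le2$.*
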